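\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Efficient Estimation for the Joint Model of Survival and Longitudinal Data with Almost as Many Parameters as Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint models are now fitted to many markers and covariates at once, whereas their efficiency theory treats the number $d$ of parameters as fixed. We show that the semiparametric information bound is attainable for every linear contrast whenever $d\le n^{1-\zeta}$, where $n$ is the number of subjects and $\zeta>0$ is arbitrary. The exponent $1$ cannot be improved. We first prove a finite-sample bound of order $\sqrt{d\log n/n}$ for the profile likelihood estimator and its implicitly defined cumulative hazard, with a sparse version for $d\gg n$. We then remove the bias of this estimator by an explicit correction and give an explicit consistent variance estimator. All assumptions are verified, with constants free of the dimension, for a Gaussian joint model with a growing number of markers, unstructured covariance matrices, a fixed number of visits and no measurements after the event.
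\end{abstract}

\section{Introduction}

The joint model of Faucett and Thomas (1996) and Wulfsohn and Tsiatis (1997) links a mixed model for a marker to a Cox model through shared random effects. Current software fits it to several correlated markers (Hickey et al., 2018; Li et al., 2026). The number of parameters then grows quickly. Twenty markers with random intercepts and slopes already have 820 covariance parameters, which exceeds $\sqrt n$ even in a cohort of half a million.

For a fixed number of parameters, Zeng and Cai (2005) proved that the nonparametric maximum likelihood estimator is efficient; see also Dupuy, Grama and Mesbah (2006) and Zeng and Lin (2010). These proofs use compactness arguments that give no control over the dimension. Mohammad, Hirose, Surya and Yao (2021), whose paper is our starting point, stress that the profiled baseline hazard is only an implicit function, and they seek an explicit efficient score and variance. Standard errors are also studied by Hsieh, Tseng and Wang (2006) and Xu, Baines and Wang (2014). In parametric models of growing dimension, classical normality results need roughly $d^2\ll n$ (Portnoy, 1988; He and Shao, 2000), and the jackknife relaxes this to $d^{3/2}\ll n$ (Lin et al., 2024). Cui and Xu (2026) study high-dimensional latent variable models in a regime where the efficiency is the same as if the latent variables were observed. A fixed number of noisy visits does not give that regime. We know of no earlier rate or efficiency theorem for the semiparametric joint model in growing dimension.

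This paper gives both. The profile likelihood estimator converges at the parametric rate, up to a logarithm (Theorem 1). A corrected version is efficient for all $d\le n^{1-\zeta}$ (Theorem 2). The information and identifiability conditions are proved for a standard multivariate joint model (Theorem 3). The implicit function is never analysed. Instead, we bound the profile likelihood by the exact likelihood of an auxiliary experiment in which the event times form a Poisson process, and we show that this experiment concentrates exponentially.

Several ingredients have a history. The relation between the partial and profile likelihoods for complete data is due to Johansen (1983). Partial likelihoods integrated over frailties are used by Ripatti and Palmgren (2000) and Oodally, Duchateau and Kuhn (2019). We obtain rates from tests as in Le Cam (1973), and our concentration argument is of propagation-of-chaos type (Sznitman, 1991). Estimating the terms of a Taylor series from independent observations follows Robins et al.\ (2008) and Koltchinskii and Li (2023). The series we use is the classical tree form of Lagrange inversion.

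Section 2 describes the model. Section 3 defines the estimators and states the main theorems. Section 4 applies them to many markers, and Section 5 is a short discussion. The proofs are in the Supplementary Materials at the end of the paper.

\section{Joint Model of Survival and Longitudinal Data}

The study period is $[0,1]$. A subject has covariates $w\in\mathbb R^p$ and $K$ markers, with visits scheduled at $0=t_1<\dots<t_J\le1$. For a time basis $z(t)\in\mathbb R^q$, put $Z(t)=I_K\otimes z(t)'$. The markers follow
\begin{equation}\label{lmm}
y_j=m(t_j)+\varepsilon_j,\qquad m(t)=Z(t)(\beta+b),\qquad b\mid w\sim N(Bw^\circ,D),
\end{equation}
where $w^\circ$ is a subvector of $w$ and the errors $\varepsilon_j\sim N(0,\Sigma)$ are independent of each other and of $(w,b)$. The event time $T^*$ has conditional hazard
\begin{equation}\label{cox}
\lambda(t)\exp\{\gamma'w+\alpha'Z(t)b\}.
\end{equation}
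This is the current-value model, with the deterministic factor $\exp\{\alpha'Z(t)\beta\}$ absorbed into $\lambda$. The censoring time $T^c\in(0,1]$ is independent of the other variables given $w$. We observe $w$, $T=\min(T^*,T^c)$, $\delta=1\{T^*\le T^c\}$ and the $y_j$ with $t_j\le T$. The parameter is $\theta=(\alpha,\gamma,\beta,B,D,\Sigma)$, and $\Lambda=\int\lambda$ is a nuisance parameter.

Theorems 1 and 2 use only the following structure. A random element $U$ of a standard Borel space, which includes $T^c$, has density $f_\theta>0$ with respect to a measure free of $\theta\in\mathbb R^d$. Given $U$, the event hazard is $\lambda(t)\exp\eta_\theta(t,U)$. The complete data are $X=(U,T,\delta)$, and the observation $O$ is a function of $X$ that includes $(T,\delta)$. The latent part of $U$ may have any dimension. In \eqref{lmm}--\eqref{cox} we take $U=(w,b,y_1,\dots,y_J,T^c)$, and the unknown law of $(w,T^c)$ belongs to the dominating measure.

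We usually omit the argument $U$, and write
\[
N(t)=\delta1\{T\le t\},\qquad R_\theta(t)=1\{T\ge t\}e^{\eta_\theta(t)}.
\]
The true parameter is $(\theta_0,\Lambda_0)$, with law $P$ and expectation $E$. We put $R=R_{\theta_0}$, $\eta=\eta_{\theta_0}$ and $\bar R(t)=ER(t)$. Euclidean and Hilbert norms are written $|\cdot|$. Matrices inside $\theta$ carry the Frobenius norm.

\section{Estimation}

The density of $X$ is $\lambda(T)^\delta q_{\theta,\Lambda}(X)$, where
\[
q_{\theta,\Lambda}(X)=f_\theta(U)\exp\Big\{\delta\eta_\theta(T)-\int R_\theta\,d\Lambda\Big\}.
\]
Let $\mu(dX\mid O)$ be a disintegration of the dominating measure given $O$. In \eqref{lmm}--\eqref{cox} it gives the usual integral over $b$, up to a factor free of the parameters. The E-step $E_{\theta,\Lambda}(\,\cdot\mid O)$ is expectation under the law proportional to $q_{\theta,\Lambda}(X)\mu(dX\mid O)$.

\subsection{Profile Likelihood Estimator}

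For independent observations $O_1,\dots,O_n$ and a step function $\Lambda$ with jumps at the observed event times, let
\[
L_n(\theta,\Lambda)=\prod_{i=1}^n\Lambda\{T_i\}^{\delta_i}\int q_{\theta,\Lambda}(X)\,\mu(dX\mid O_i).
\]
Let $\Theta_s$ be the set of points of the parameter set $\Theta$ with at most $s$ nonzero coordinates, $1\le s\le d$. We write $(\hat\theta,\hat\Lambda)$ for any pair with $\hat\theta\in\Theta_s$ at which $L_n$ is at least half of its supremum over such pairs. No constraint is put on the jumps. With $s=d$ this includes the ordinary profile likelihood estimator.

\subsection{Score Functions}

Let $\cH=\mathbb R^d\oplus L^2[0,1]$ and $\vt=(\theta,\lambda)$. For $h=(a,k)\in\cH$, the complete-data score in direction $a$ for $\theta$ and $k$ for $\log\lambda$ is
\[
\chi_h(\vt)=a'\nabla\log f_\theta+\int\{a'\nabla\eta_\theta(t)+k(t)\}\{dN(t)-R_\theta(t)\lambda(t)\,dt\}.
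\]
Put $\chi_h=\chi_h(\vt_0)$, and define the information operator $\cI$ by $\langle h,\cI h\rangle=E\{E(\chi_h\mid O)^2\}$. For a unit vector $a_0$, let $h_0=(a_0,0)$ and $h^*=(a^*,k^*)=\cI^{-1}h_0$. The efficient influence function and the information bound for $a_0'\theta$ are (Bickel et al., 1993)
\[
\varphi^*=E(\chi_{h^*}\mid O),\qquad V^*=E\varphi^{*2}=\langle h_0,\cI^{-1}h_0\rangle .
\]
Since $\delta k(T)$ is observed, it is orthogonal to $\chi_{h^*}-\varphi^*$. The martingale covariance formula therefore gives, for every $k$,
\[
0=E\{\varphi^*\chi_{(0,k)}\}=\int k\lambda_0\,E\big[R\{a^{*\prime}\nabla\eta+k^*+\chi_{h^*}-\varphi^*\}\big]dt .
\]
Hence
\begin{equation}\label{lfd}
k^*(t)=-\frac{E\{R(t)\,a^{*\prime}\nabla\eta(t)\}}{\bar R(t)}-\frac{E\{R(t)(\chi_{h^*}-\varphi^*)\}}{\bar R(t)} .
\end{equation}

\textbf{Remark 1:} The score in Theorem 1 of Mohammad et al.\ (2021) keeps only the first term of \eqref{lfd}, and is in general not efficient. For example, take one marker with a random intercept and $\alpha_0\ne0$. Their score for the fixed intercept is $\sigma^{-2}\sum_{t_j\le T}E\{y_j-m(t_j)\mid O\}$. It is correlated with $\chi_{(0,1)}$, because $\Cov(b,e^{\alpha_0b}\mid O)$ has the strict sign of $\alpha_0$.

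\subsection{The Corrected Estimator}

Fix $\zeta\in(0,1/3]$ with $d\le n^{1-\zeta}$, and put $L=\lceil5/\zeta\rceil$. Divide $[0,1]$ into $\kappa=\lceil n^{2/3}\rceil$ equal bins. Let $\cH_\kappa\subset\cH$ consist of the pairs whose second component is constant on each bin, and let $\Pi$ be the projection onto $\cH_\kappa$. The E-step score $\psi(\vt)\in\cH_\kappa\cong\mathbb R^{d+\kappa}$ is defined by
\[
\langle h,\psi(\vt)\rangle=E_\vt\{\chi_h(\vt)\mid O\},\qquad h\in\cH_\kappa .
\]
Set aside two pilot samples of size $\lfloor n/\log n\rfloor$. Split the other subjects into $L$ equal blocks, discarding fewer than $L$, with empirical measures $\mathbb P^{(1)},\dots,\mathbb P^{(L)}$.

\medskip\noindent\underline{The pilot step.} Compute $(\hat\theta,\hat\Lambda)$ from the first pilot sample, with $s=d$. On each bin, let $\tilde\lambda$ be the average slope of $\hat\Lambda$ over a subinterval of $[0,1]$ of length $n^{-\zeta/4}$ containing the bin. Put $\tilde\vt=(\hat\theta,\tilde\lambda)$. Let $\hat\cI$ be the average of $\psi(\tilde\vt)\psi(\tilde\vt)'$ over the second pilot sample, and put
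\[
A=\mathrm{diag}(I_d,\tilde\lambda)\,\hat\cI^{-1},\qquad \hat V=\langle h_0,\hat\cI^{-1}h_0\rangle .
\]

\noindent\underline{The correction step.} For $v\in\cH_\kappa$, let $\cT_i(v)=v+A\,\mathbb P^{(i)}\psi(\tilde\vt+v)$. For nonempty $\cS\subset\{1,\dots,L\}$, define recursively
\begin{equation}\label{rec}
V_{\{i\}}=\cT_i(0),\qquad
V_\cS=\sum_{i\in\cS}\ \sum_{\{\cS_1,\dots,\cS_r\}}\partial^r\cT_i(0)[V_{\cS_1},\dots,V_{\cS_r}].
\end{equation}
The inner sum is over all partitions of $\cS\setminus\{i\}$ into nonempty sets, and $\partial^r$ is the $r$th derivative viewed as a multilinear map. The corrected estimator $\check\theta$ is the first component of
\begin{equation}\label{est}
\tilde\vt+\sum_{j=1}^L\frac1{j!}\binom Lj^{-1}\sum_{|\cS|=j}V_\cS .
\end{equation}
The term $j=1$ is the familiar one-step update. If $\tilde\lambda$ is not positive or $\hat\cI$ is singular, put $\check\theta=\hat\theta$ and $\hat V=1$.

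\subsection{Rate of Convergence and Asymptotic Normality}

\underline{Assumptions:} The model and the true parameter may change with $n$. The positive constants $c,C$, with or without subscripts, do not. They may differ between occurrences.

\medskip
\textbf{A1:} $c\le\lambda_0\le C$, $|\lambda_0(t)-\lambda_0(u)|\le C|t-u|$, and $\pi_0=P(T=1)\ge c$.

\textbf{A2:} $\theta_0\in\Theta$, and the $c$-neighbourhood of $\Theta$ lies in a convex set $\Theta^+$ of diameter at most $(nd)^C$. On $\Theta^+$, the functions $\log f_\theta$ and $\eta_\theta$ are infinitely differentiable in $\theta$, and the following hold.
\begin{enumerate}
\item[(i)] For $j,r\ge1$, unit vectors $a_1,\dots,a_j$, and $\theta,\theta'\in\Theta^+$ with $|\theta-\theta'|\le1$, the variables
\[
\Gamma_\theta=\sup_te^{|\eta_\theta(t)|},\quad|\partial^j\log f_\theta[a_1,\dots,a_j]|,\quad\sup_t|\partial^j\eta_\theta(t)[a_1,\dots,a_j]|
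\]
have $r$th moments at most $C_{j,r}$ under $f_{\theta'}$.
\item[(ii)] $G=1+\sup_{\theta\in\Theta^+}\{|\nabla\log f_\theta|+\sup_t|\nabla\eta_\theta(t)|\}$ has $r$th moment at most $(rnd)^{Cr}$ under each $f_{\theta'}$, $\theta'\in\Theta^+$, for all $r\ge1$.
\item[(iii)] $E|\eta(t)-\eta(u)|^2+E|a'\nabla\eta(t)-a'\nabla\eta(u)|^2\le C|t-u|^c$ for unit vectors $a$.
\end{enumerate}

\textbf{A3:} $\langle h,\cI h\rangle\ge c|h|^2$ for all $h\in\cH$.

\textbf{A4:} For each $\epsilon>0$ there is $c_\epsilon>0$ such that the laws of $O$ under $(\theta,\lambda)$ and $(\theta_0,\lambda_0)$ differ by at least $c_\epsilon$ in total variation whenever $\theta\in\Theta^+$, $|\theta-\theta_0|\ge\epsilon$ and $\epsilon\le\lambda\le1/\epsilon$.

\bigskip
\textbf{Theorem 1:} \emph{Assume A1--A4 and $\theta_0\in\Theta_s$. There are constants $c,C$ such that, if $s\log(nd)\le cn$, then with probability at least $1-C/\{s\log(nd)\}$,}
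\[
|\hat\theta-\theta_0|+\sup_{t\le1}|\hat\Lambda(t)-\Lambda_0(t)|\le C\sqrt{\frac{s\log(nd)}n}.
\]

\bigskip
\textbf{Theorem 2:} \emph{Assume A1--A4 and $d\le n^{1-\zeta}$. For every sequence of unit vectors $a_0\in\mathbb R^d$,}
\[
\sqrt n\,a_0'(\check\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi^*(O_i)+o_p(1),\qquad\frac{\hat V}{V^*}\stackrel P\longrightarrow1 .
\]
\emph{Thus $a_0'\check\theta$ is semiparametrically efficient, and $\sqrt{n/\hat V}\,a_0'(\check\theta-\theta_0)\stackrel D\longrightarrow N(0,1)$.}

\bigskip
The sequence of models is arbitrary, so the convergence is uniform over all models that satisfy A1--A4 with given constants.

\medskip
\textbf{Remark 2:} A correction is necessary, and the exponent $1$ is sharp. Both facts appear in the degenerate case $\eta_\theta\equiv0$ with one baseline measurement $y=w'\beta+\sigma\varepsilon$, where $(w,\varepsilon)$ is standard normal in $\mathbb R^{p+1}$. With $\Theta=\{|\beta|\le2,\ 1/2\le\sigma\le2\}$, A2--A4 hold under A1. Let the true values satisfy $|\beta|\le1$ and $\sigma=1$.

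If $\sqrt n\ll p\ll n$, then $\hat\sigma^2=1-p/n+O_p(n^{-1/2})$, so the uncorrected estimator is not even $\sqrt n$-consistent.

If $p\ge cn$, give $\beta_2,\dots,\beta_p$ independent $N(0,1/(4p))$ priors. Their norm is below $2/3$ with probability tending to one. Given the design, $\beta_1$ is then a Gaussian shift parameter with information $x_1'(I+F)^{-1}x_1$. Here $x_1$ is the first design column, $X_2$ holds the others, and $F=X_2X_2'/(4p)$. By the Cauchy--Schwarz inequality,
\[
\tr(I+F)^{-1}\le n-\frac{(\tr F)^2}{\tr F+\tr F^2}.
\]
Since $\tr F/n\to1/4$ and $\tr F^2\le Cn$ with probability tending to one, the information is at most $(1-c')n$ with probability tending to one, for some $c'>0$. So no estimator of $\beta_1$ attains the bound $V^*=1$ uniformly.

\section{Application}

Return to \eqref{lmm}--\eqref{cox}. Keep $q$, $z$, the visit times and a constant $M$ fixed, and let $K$ and $p$ grow. Let $\Theta=\Theta(M)$ be the set on which $|\alpha|$, $|\gamma|$, $\|\beta\|_\infty$ and $\|B\|_{\rm op}$ are at most $M$, and the eigenvalues of $D$ and $\Sigma$ lie in $[1/M,M]$. Consider the following conditions.

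\medskip
\textbf{B1:} $z$ is Lipschitz, $J>q$, and the matrix with rows $z(t_j)'$ has rank $q$.

\textbf{B2:} $Ew=0$, $\Cov(w)\succeq I/M$, $Ee^{a'w}\le e^{M|a|^2}$ for all $a$, and $P(T^c=1\mid w)\ge1/M$. The hazard $\lambda_0$ is $M$-Lipschitz with values in $[1/M,M]$.

\textbf{B3:} $\theta_0\in\Theta$, $|\alpha_0|\ge1/M$, and $a'Z(t)D_0Z(0)'a\ge|a|^2/M$ for all $a$ and $t$.

\medskip
B3 says that the markers, taken together, are associated with the event, and that each combination of them stays positively correlated with its baseline value. Individual coordinates of $\alpha_0$ may vanish.

\bigskip
\textbf{Theorem 3:} \emph{Under B1--B3, assumptions A1--A4 hold with constants independent of $K$ and $p$. In particular, if}
\[
K^2+K\dim(w^\circ)+p\le n^{1-\zeta'}
\]
\emph{for some $\zeta'>0$, then \eqref{est}, with any $\zeta<\min(\zeta',1/3)$, estimates every linear contrast of $(\alpha,\gamma,\beta,B,D,\Sigma)$ efficiently.}

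\bigskip
No sparsity is assumed. The hazard depends on $b=(b_1',\dots,b_K')'$ only through $\sum_l\alpha_lb_l\in\mathbb R^q$, and $b$ is Gaussian given this vector and $O$. Hence the latent integrals in $\psi$ and \eqref{rec} reduce to Gaussian moments and integrals of dimension at most $q$, whatever the number of markers.

\section{Discussion}

An unspecified baseline hazard and a large latent structure do not reduce the exponent of the dimension range in which efficient estimation is possible. The profile likelihood estimator has a nearly parametric rate (Theorem 1), and its bias can be removed for all $d\le n^{1-\zeta}$ (Theorems 2 and 3). The correction has large constants when $\zeta$ is small, and we have not studied it numerically. We give no algorithmic guarantee for the global maximization in the pilot step, although the proof of Theorem 2 applies to any pilot with the same rate. The range between $n^{1-\zeta}$ and $o(n)$ remains open.

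\appendix
\section{Supplementary Materials}

Differentiation under the integral sign is justified by A2(i). Indeed, the supremum of a derivative over a small cube of parameters is bounded by integrals over the cube of it and of higher derivatives. We use the standard likelihood formula and exponential supermartingales for counting processes (Andersen et al., 1993, Chapter II).

\subsection{Proof of Theorem 1}

Let $\Pn$ be the empirical measure of the complete data. By A1 and A2(i), $c\le\bar R\le C$. Define
\[
d\nu=\bar R\,d\Lambda_0,\qquad\nu_n=\Pn N,\qquad S_\theta=\Pn R_\theta,\qquad d\Lambda^B_\theta=d\nu_n/S_\theta .
\]
Thus $\nu=EN$ has mass at most one, and $\Lambda_\theta^B$ is the complete-data Breslow estimator. Let $\Omega$ be the event that at least $n\pi_0/2$ subjects have $T=1$. Then $P(\Omega^c)\le e^{-cn}$. Throughout, $n^{-1/2}\le x\le x_0$ for a small constant $x_0$.

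\medskip\noindent\emph{Step 1: the auxiliary experiment.} Under the law $\Q_\theta$, let the $U_i$ be independent with density $f_\theta$, and let subject $i$ fail with intensity $R_{\theta,i}\,d\nu/S_\theta$. While anyone is at risk, the total intensity is $n\,d\nu$. On $\Omega$, the density of $\Q_\theta$ with respect to the true law is therefore
\[
W_\theta=e^{-n\nu[0,1]}\prod_{i=1}^n\frac{f_\theta(U_i)}{q_{\theta_0,\Lambda_0}(X_i)}\left\{\frac{\bar R(T_i)e^{\eta_\theta(T_i,U_i)}}{S_\theta(T_i)}\right\}^{\delta_i}.
\]
We define $W_\theta$ by this formula off $\Omega$ as well. For a step function $\Lambda$, put
\[
z_i=nS_\theta(T_i)\Lambda\{T_i\},\qquad\Delta(\theta,\Lambda)=\sum_{i:\delta_i=1}(z_i-1-\log z_i)\ge0 .
\]
The event times are almost surely distinct, so $\sum_i\int R_{\theta,i}\,d\Lambda=\sum_i\delta_iz_i$. Hence
\[
\prod_i\Lambda\{T_i\}^{\delta_i}\frac{q_{\theta,\Lambda}(X_i)}{q_{\theta_0,\Lambda_0}(X_i)}
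=W_\theta e^{-\Delta(\theta,\Lambda)}\cdot e^{n\nu[0,1]}\prod_i\{en\bar R(T_i)\}^{-\delta_i}.
\]
Up to an observed factor free of $(\theta,\Lambda)$, the likelihood $L_n$ thus equals
\begin{equation}\label{dual}
\bar L(\theta,\Lambda)=E\{W_\theta e^{-\Delta(\theta,\Lambda)}\mid O_1,\dots,O_n\}.
\end{equation}

At $\theta_0$ and $d\bar\Lambda=d\nu_n/\bar R$, the logarithm of the integrand is
\[
-\frac1n\sum_{i,j}\Big\{\delta_j\xi_i(T_j)-\int\xi_i\,d\nu\Big\},\qquad\xi_i=R_i/\bar R-1 .
\]
For $i\ne j$, a summand has mean zero given either $X_i$ or $X_j$. All summands have bounded second moments, so this expression has $L^1$ norm at most $C$. The inequalities of Jensen and Markov give
\begin{equation}\label{lower}
P\{\bar L(\theta_0,\bar\Lambda)<(nd)^{-s}\}\le C/\{s\log(nd)\}.
\end{equation}

\noindent\emph{Step 2: its deterministic approximation.} Choose $c_0\le\inf\bar R$ so small that $\Gamma_\theta>\pi_0/(4c_0)$ has $f_\theta$-probability at most $\pi_0/8$ for every $\theta\in\Theta^+$. If at most $n\pi_0/4$ subjects satisfy this inequality, then $S_\theta\ge c_0$ on $\Omega$. By Hoeffding's inequality,
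\begin{equation}\label{floor}
\Q_\theta(\Omega,\ \inf_tS_\theta(t)<c_0)\le e^{-cn}.
\end{equation}

Consider the Volterra equation $g(t)=1/\max\{c_0,\sigma_\theta(t;g)\}$, where
\[
\sigma_\theta(t;g)=E_{f_\theta}\Big[1\{t\le T^c\}e^{\eta_\theta(t)}\exp\Big(-\int_0^te^{\eta_\theta}g\,d\nu\Big)\Big].
\]
For functions $g,g'$ with values in $[0,1/c_0]$, A2(i) gives
\[
|\sigma_\theta(t;g)-\sigma_{\theta'}(t;g')|\le C|\theta-\theta'|+C\int_0^t|g-g'|\,d\nu .
\]
Picard iteration and Gronwall's inequality yield a unique solution $g_\theta$, with
\[
c\le g_\theta\le1/c_0,\qquad g_{\theta_0}=1/\bar R,\qquad\|g_\theta-g_{\theta'}\|_\infty\le C|\theta-\theta'|.
\]
Put $d\Lambda_\theta=g_\theta\,d\nu$, and let $P_\theta$ be the law of $X$ under $(\theta,\Lambda_\theta)$. Along a segment in $(\theta,\log g)$, the $j$th derivative of the density has $L^1$ norm at most $C(|\theta-\theta'|+\|\log g-\log g'\|_\infty)^j$ for $j=1,2$. In particular, $\theta\mapsto P_\theta$ is Lipschitz in total variation.

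For each $\theta\in\Theta^+$ there is a function $\phi_\theta(O)$, bounded by one, with
\begin{equation}\label{sep}
P_\theta\phi_\theta-P\phi_\theta\ge c\min(1,|\theta-\theta_0|).
\end{equation}
Away from $\theta_0$ this is A4. Near $\theta_0$, take $h=(\theta-\theta_0,\log(g_\theta/g_{\theta_0}))$, $Y=E(\chi_h\mid O)$ and $\phi_\theta=\operatorname{sign}Y$. The left side is $E|Y|+O(|\theta-\theta_0|^2)$. By H\"older's inequality, A2(i) and A3,
\[
E|Y|\ge\|Y\|_2^3/\|Y\|_4^2\ge c|\theta-\theta_0|.
\]

\noindent\emph{Step 3: concentration.} We show that, for $\theta\in\Theta^+$ and $|\phi|\le1$,
\begin{equation}\label{conc}
\Q_\theta\big(\inf S_\theta\ge c_0,\ \ |\Pn\phi-P_\theta\phi|+\|\Lambda_\theta^B-\Lambda_\theta\|_\infty>Cx\big)\le Ce^{-nx^2}.
\end{equation}
Replace the intensities by $R_{\theta,i}\,\hat g\,d\nu$, where $\hat g=1/\max(c_0,S_\theta)$. This leaves the density unchanged on the event in \eqref{conc}, so we work under the modified law.

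Write $\Gamma=\Gamma_\theta$ and $\iota=1\{\Gamma\le x^{-1/2}\}$. Then $E_{f_\theta}\Gamma(1-\iota)\le xE_{f_\theta}\Gamma^3\le Cx$. The event
\[
\mathcal E=\{\Pn\Gamma^3\iota\le C,\ \Pn(1-\iota)\le Cx\}
\]
depends only on the $U_i$ and has probability at least $1-2e^{-nx^2}$. For its first part use $E_{f_\theta}\exp(x^2\Gamma^3\iota)\le1+Cx^2$, and for its second use Hoeffding's inequality.

Let $N^\sharp$ count the events of subjects with $\iota=0$, and let $A^\sharp$ be its compensator. The process $2^{-N^\sharp}e^{A^\sharp/2}$ is a supermartingale, and $N^\sharp\le Cnx$ on $\mathcal E$. So on $\mathcal E$, except with probability $e^{-nx}$,
\begin{equation}\label{big}
\int\hat g\,\Pn\{(1-\iota)R_\theta\}\,d\nu\le Cx .
\end{equation}

Now let $F(U,T,\delta)$ satisfy $|F|\le\Gamma\iota$. Put $F_u=P_\theta(F\mid U,T^*>u)$ and $\omega_u=F(U,u,1)-F_u$ for $u\le T^c$. Then $|\omega_u|\le2\Gamma\iota$ and $dF_u=-\omega_ue^{\eta_\theta(u)}d\Lambda_\theta(u)$. This gives the pathwise identity $F=F_0+\int\omega\,(dN-R_\theta\,d\Lambda_\theta)$. Consequently,
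\begin{equation}\label{duh}
\Pn F-P_\theta F=\xi(F)+\int\Pn\{\omega R_\theta\}(\hat g-g_\theta)\,d\nu,
\end{equation}
where
\[
\xi(F)=(\Pn-P_\theta)F_0+\Pn\int\omega\,(dN-R_\theta\hat g\,d\nu).
\]
After multiplication by $nx$, the last term is the terminal value of a martingale. Its jumps are at most $2$, and on $\mathcal E$ its predictable variation is at most $Cx^2\sum_i\Gamma_i^3\iota_i\le Cnx^2$. Also $x|F_0|\le1$ and $P_\theta F_0^2\le C$. Apply the exponential supermartingale given the $U_i$, and then average over the $U_i$. This shows that $1_{\mathcal E}\exp\{nx|\xi(F)|\}$ has mean at most $2e^{Cnx^2}$.

By Jensen's inequality, the same bound holds with $|\xi(F)|$ replaced by $\int|\xi(\iota R_\theta(t))|\,d\nu(t)$. Outside probability $Ce^{-nx^2}$, therefore, $\mathcal E$ and \eqref{big} hold and
\[
|\xi(\iota\phi)|+\int|\xi(\iota R_\theta(t))|\,d\nu(t)\le Cx .
\]
For $F=\iota R_\theta(t)$ we have $\omega_u=0$ when $u\ge t$. Since $|\hat g-g_\theta|\le\hat gg_\theta|S_\theta-P_\theta R_\theta|$, equation \eqref{duh} gives
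\[
|\hat g-g_\theta|(t)\le C\Big[x+|\xi(\iota R_\theta(t))|+\hat g(t)\Pn\{(1-\iota)R_\theta(t)\}+\int_0^t|\hat g-g_\theta|\,d\nu\Big].
\]
Gronwall's inequality yields $\int|\hat g-g_\theta|\,d\nu\le Cx$. Then \eqref{duh} with $F=\iota\phi$ gives $|\Pn\phi-P_\theta\phi|\le Cx$.

Finally, $\int_0^t\hat g\,(d\nu_n-S_\theta\hat g\,d\nu)$ is a martingale whose jumps and predictable variation are at most $C/n$. Its supremum norm exceeds $Cx$ with probability at most $2e^{-nx^2}$. When $\inf S_\theta\ge c_0$, it equals $\Lambda^B_\theta(t)-\int_0^t\hat g\,d\nu$. This proves \eqref{conc}.

\medskip\noindent\emph{Step 4: tests.} Let $\Theta_s^+$ be the set of points of $\Theta^+$ with at most $s$ nonzero coordinates. It has a $(1/n)$-net with at most $(nd)^{Cs}$ points. Let $\mathcal A$ be the observed event that $\Omega$ holds and $|(\Pn-P)\phi_{\theta^\circ}|\le2x$ at every net point $\theta^\circ$. Hoeffding's inequality gives $P(\mathcal A^c)\le(nd)^{Cs}e^{-nx^2}$. Define
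\[
\mathcal B_\theta(y,c')=\{|\theta-\theta_0|+\|\Lambda^B_\theta-\Lambda_0\|_\infty>y\}\cup\{\inf S_\theta<c'\}.
\]
Given $\theta\in\Theta_s^+$, apply \eqref{floor} and \eqref{conc} with $\phi=\phi_{\theta^\circ}$ for a nearest net point. On $\mathcal A$ and outside their exceptional events, $|P_{\theta^\circ}\phi-P\phi|\le Cx$. By \eqref{sep} this forces $|\theta-\theta_0|\le Cx$, and then $\|\Lambda_\theta-\Lambda_0\|_\infty\le Cx$. For a large constant $C_1$ we obtain
\begin{equation}\label{test}
\Q_\theta\{\mathcal A\cap\mathcal B_\theta(C_1x,c_0)\}\le Ce^{-nx^2},\qquad\theta\in\Theta_s^+ .
\end{equation}

\noindent\emph{Step 5: the supremum.} With $\ell(z)=z-1-\log z$ we have $|z-1|\le C\{\ell(z)^{1/2}+\ell(z)\}$. So if $\inf S_\theta\ge c_0/2$ and $\Delta(\theta,\Lambda)\le nx^2$, then
\[
\|\Lambda-\Lambda_\theta^B\|_\infty\le\frac Cn\sum_i\delta_i|z_i-1|\le Cx .
\]
Call $(\theta,\Lambda)$ \emph{far} if $\theta\in\Theta_s$ and $|\theta-\theta_0|+\|\Lambda-\Lambda_0\|_\infty>C_2x$. For $C_2$ large, every far pair satisfies
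\[
e^{-\Delta(\theta,\Lambda)}\le1_{\mathcal B_\theta(2C_1x,c_0/2)}+e^{-nx^2}.
\]

Let $G_n=\max_iG(U_i)$. In an $s$-dimensional coordinate subspace containing $\theta$, take the cube centred at $\theta$ with side $(nG_n\sqrt s)^{-1}$. For $\theta'$ in this cube, $|\log(W_{\theta'}/W_\theta)|\le3$, and $S_{\theta'}$ is within a factor $e^{1/n}$ of $S_\theta$. Hence $\mathcal B_\theta(2C_1x,c_0/2)\subset\mathcal B_{\theta'}(C_1x,c_0)$. Averaging over the cube gives
\[
\sup_{\rm far}W_\theta e^{-\Delta(\theta,\Lambda)}\le e^3(nG_n\sqrt s)^s\int_{\Theta_s^+}W_{\theta'}\big\{1_{\mathcal B_{\theta'}(C_1x,c_0)}+e^{-nx^2}\big\}\,d\theta' .
\]
Here $d\theta'$ is the sum of the Lebesgue measures on the coordinate subspaces, and $\Theta_s^+$ has measure at most $(nd)^{Cs}$.

Multiply by $1_{\mathcal A}$ and take expectations. The factor $W_{\theta'}$ changes the measure to $\Q_{\theta'}$. The Cauchy--Schwarz inequality, A2(ii), \eqref{test} and \eqref{dual} then give
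\[
E\Big\{1_{\mathcal A}\sup_{\rm far}\bar L(\theta,\Lambda)\Big\}\le(nd)^{Cs}e^{-nx^2/2}.
\]
Take $nx^2=C_3s\log(nd)$ with $C_3$ large. Then $\sup_{\rm far}\bar L<(nd)^{-s}/2$ except with probability $C(nd)^{-s}$. Together with \eqref{lower}, this shows that $(\hat\theta,\hat\Lambda)$ is not far, with the stated probability. \qed

\subsection{Proof of Theorem 2}

Put $\rho=n^{-\zeta/5}$. By Theorem 1, the pilot error is at most $Cn^{-\zeta/2}\log n$ with probability tending to one. Since $\lambda_0$ is Lipschitz, for large $n$ this gives
\[
|\hat\theta-\theta_0|+\|\tilde\lambda-\lambda_0\|_\infty\le\rho .
\]
Condition on a first pilot sample with this property. Write $v_*=\vt_0-\tilde\vt$ and $\vt(u)=\tilde\vt+uv_*$ for $0\le u\le1$.

\medskip\noindent\emph{Step 1: derivative bounds.} Let $\Xi(X)$ be the integral over $u$ of the absolute $u$-derivative of the complete-data log density at $\vt(u)$. By A2(i), $\|\Xi\|_r\le C_r\rho$ for every $r$. So the set $\mathcal G=\{O:E(\Xi\mid O)\le1\}$ has $P(\mathcal G^c)=O(n^{-r})$ for every $r$. By Jensen's inequality, the observed-data likelihood ratio $dP/dP_{\vt(u)}$ is at most $e$ on $\mathcal G$.

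All remaining observations lie in $\mathcal G$ with probability tending to one. We may therefore treat them as independent with law $P^{\mathcal G}=P(\,\cdot\mid\mathcal G)$.

The factor $\lambda(T)^\delta$ cancels from the E-step, and the term $\delta k(T)$ of $\chi_h$ is observed and free of $\vt$. Every other occurrence of $k$, or of an additive perturbation of $\lambda$, is inside an integral in $t$. Each such integral contains $k$ at most once and a perturbation of $\lambda$ at most once. By the Cauchy--Schwarz inequality, it is bounded by their $L^2$ norms times a polynomial in the variables of A2(i).

Derivatives of $\psi$ are polynomials in E-step expectations of products of such terms. H\"older's and Jensen's inequalities under $P_{\vt(u)}$, followed by the likelihood ratio bound, give
\begin{equation}\label{der}
\big\|\langle h,\partial^j\psi(\vt(u))[v_1,\dots,v_j]\rangle\big\|_{L^2(P^{\mathcal G})}\le C_j|h|\prod_{l=1}^j|v_l|
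\end{equation}
for $j\ge0$, $h\in\cH_\kappa$ and $v_l\in\cH$. For $j=0$ we also used $E\delta k(T)^2\le C|k|^2$. The same argument bounds every $L^r(P^{\mathcal G})$ norm of $|\psi(\vt(u))|$ by $C_r\sqrt{d+\kappa}$, since the counting part of $\psi$ has norm at most $\sqrt\kappa$.

At $\vt_0$ these bounds also hold under $P$. Hence replacing $P$ by $P^{\mathcal G}$ changes the means of $\psi(\vt_0)$, $\psi(\vt_0)\psi(\vt_0)'$ and $\partial\psi(\vt_0)$ by $O(1/n)$ in norm.

\medskip\noindent\emph{Step 2: the information matrix.} We use Rudelson's (1999) inequality in the following form. For $n_0$ independent copies $\psi_i$ of a vector of dimension at most $n_0^2$ whose second moment matrix has bounded norm, the empirical second moment matrix has expected operator-norm error at most $C(\sqrt\tau+\tau)$, where $\tau=n_0^{-1}\log n_0\,E\max_i|\psi_i|^2$. Here $\tau\le n^{-\zeta+o(1)}$. With \eqref{der}, this gives
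\[
\|\hat\cI-\Pi\cI\Pi\|\le C\rho
\]
with probability tending to one. Condition on such a second pilot sample. By A3, $\|A\|\le C$.

Let $\Psi(v)$ be the Taylor polynomial of degree $L$ of $P^{\mathcal G}\psi(\tilde\vt+v)$ at zero, and let $\cT(v)=v+A\Psi(v)$ on $\cH_\kappa$. Differentiating $P_\vt\psi(\vt)=0$ gives $P\partial\psi(\vt_0)[(a,k)]=-\Pi\cI(a,k/\lambda_0)$. By \eqref{der}, it follows that
\begin{equation}\label{contr}
\|\partial\cT(0)\|\le C\rho,\qquad\|\partial^j\cT(0)\|\le C\quad(2\le j\le L).
\end{equation}
Taylor's theorem along $\vt(u)$ gives $|\Psi(v_*)|\le C(\rho^{L+1}+1/n)\le C/n$. Put $v^\circ=\Pi v_*$. Its first component is $\theta_0-\hat\theta$, and $|v^\circ-v_*|\le C/\kappa$ by A1. Hence
\begin{equation}\label{fix}
|\cT(v^\circ)-v^\circ|\le C/\kappa,\qquad|\cT(0)|\le C\rho .
\end{equation}

\noindent\emph{Step 3: bias.} In each summand of \eqref{rec}, the map $\cT_i$ and the vectors $V_{\cS_1},\dots,V_{\cS_r}$ use disjoint blocks and are independent. So the mean $u_j$ of $V_\cS$, $|\cS|=j$, satisfies
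\[
u_1=\cT(0),\qquad u_j=j\sum_{\{\cS_1,\dots,\cS_r\}}\partial^r\cT(0)[u_{|\cS_1|},\dots,u_{|\cS_r|}],
\]
where the sum is over partitions of a set of size $j-1$.

By induction, $|u_j|\le C\rho^{(j+1)/2}$. Indeed, by \eqref{contr} a partition with $r\ge2$ contributes at most $C\rho^{(j-1+r)/2}$, and the partition with $r=1$ contributes at most $C\rho\cdot\rho^{j/2}$.

Let $v(t)=\sum_{j\le L}u_jt^j/j!$. By Fa\`a di Bruno's formula, the polynomials $v(t)$ and $t\cT(v(t))$ agree up to degree $L$. The preceding estimate also bounds the coefficient of $t^j$ in $t\cT(v(t))$ by $C\rho^{(j+1)/2}$ for $j>L$. Thus $|\cT(v(1))-v(1)|\le C\rho^{(L+2)/2}$.

Both $v(1)$ and $v^\circ$ lie in the ball of radius $C\rho$ about zero. On this ball $\cT$ is $(1/2)$-Lipschitz for large $n$, by \eqref{contr}. Using \eqref{fix}, we conclude that
\begin{equation}\label{bias}
|v(1)-v^\circ|\le C\{\rho^{(L+2)/2}+1/\kappa\}=o(n^{-1/2}).
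\end{equation}

\noindent\emph{Step 4: variance.} We claim that, for all unit vectors $h$,
\begin{equation}\label{var}
\Var\langle h,V_\cS\rangle\le\begin{cases}C/n,&|\cS|=1,\\ C\rho^2/n,&|\cS|\ge2.\end{cases}
\end{equation}
Summing over an orthonormal basis shows that \eqref{var} implies $E|V_\cS|^2\le|u_{|\cS|}|^2+C(d+\kappa)/n\le C\rho^2$.

The case $|\cS|=1$ follows from \eqref{der}. For the induction step, take one summand of \eqref{rec}, paired with $h$, and condition on $V_{\cS_1},\dots,V_{\cS_r}$. By \eqref{der} and independence, its expected conditional variance is at most
\[
\frac Cn\prod_lE|V_{\cS_l}|^2\le\frac{C\rho^2}n .
\]
Its conditional mean is $\langle h,\partial^r\cT(0)[V_{\cS_1},\dots,V_{\cS_r}]\rangle$. For $r=1$, this has variance at most $C\rho^2/n$ by \eqref{contr}. For $r\ge2$, it is a linear functional of each argument, with norm at most $C$ times the product of the norms of the others. The Efron--Stein inequality bounds its variance by $C\rho^{2(r-1)}/n$. The number of summands depends only on $L$, so \eqref{var} follows.

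Let $\bar{\mathbb P}=L^{-1}\sum_i\mathbb P^{(i)}$. Since $A'h_0=\hat\cI^{-1}h_0$, equations \eqref{bias} and \eqref{var} yield
\begin{equation}\label{lin}
a_0'(\check\theta-\theta_0)=(\bar{\mathbb P}-P^{\mathcal G})\langle\hat\cI^{-1}h_0,\psi(\tilde\vt)\rangle+o_p(n^{-1/2}).
\end{equation}

\noindent\emph{Step 5: the influence function.} The operators $\cI$ and $\cI^{-1}$ are bounded. By \eqref{lfd} and A2(i), $\|k^*\|_\infty\le C$. For $t,u$ in the same bin $I$, equation \eqref{lfd}, A2(i), A2(iii) and H\"older's inequality give
\[
|k^*(t)-k^*(u)|\le C\{\kappa^{-c}+P(T\in I)^{1/4}\}.
\]
As $\sum_IP(T\in I)^{1/2}\le\sqrt\kappa$, we get $|h^*-\Pi h^*|\to0$. The vector $(\Pi\cI\Pi)^{-1}h_0$, with the inverse taken on $\cH_\kappa$, is the best approximation of $h^*$ from $\cH_\kappa$ in the norm defined by $\cI$. With Step 2, this gives $|\hat\cI^{-1}h_0-h^*|\to0$.

Hence $\hat V-V^*\to0$. By \eqref{der}, the function in \eqref{lin} differs from $\varphi^*$ by $o(1)$ in $L^2(P^{\mathcal G})$. Moreover $P^{\mathcal G}\varphi^*=O(1/n)$, and the blocks contain $n-o(n)$ subjects. This proves the expansion. Finally, $c\le V^*\le C$ and $E\varphi^{*4}\le C$, so Lyapunov's theorem applies. \qed

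\subsection{Proof of Theorem 3}

Take $\Theta^+=\Theta(2M)$. We call $(\beta,B,D,\Sigma)$ the marker parameters and write $y=(y_1,\dots,y_J)$.

\medskip\noindent\emph{Step 1: A1 and A2.} The function $\eta_\theta$ is linear in $\theta$. It and its unit directional derivatives are combinations of $q+1$ uniformly sub-Gaussian variables, with bounded coefficients that are Lipschitz in $t$.

Given $w$, a unit directional derivative of $\log f_\theta$, of any order, is a polynomial of degree at most two in the Gaussian residuals. Its quadratic part has bounded Frobenius norm. Under $f_{\theta'}$, the trace terms in its mean are bounded. For first derivatives this follows from $|\theta-\theta'|\le1$, and for higher derivatives from $|\tr(F_1F_2)|\le\|F_1\|_F\|F_2\|_F$. The remaining coefficients are bounded by polynomials in variables $|Fw|$ with $\|F\|_F\le C$. These have bounded moments, by B2 and Minkowski's inequality applied to the singular value decomposition of $F$.

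This gives A2(i) and A2(iii). A2(ii) follows from $G\le C(d+|w|^2+|b|^2+|y|^2)$. A1 follows from B2 and Jensen's inequality.

\medskip\noindent\emph{Step 2: three Gaussian facts.}

(a) For normal laws whose covariance eigenvalues lie in $[c,C]$, the total variation distance is of the order of $\min(1,|\Delta\text{mean}|+\|\Delta\text{covariance}\|_F)$, with constants free of the dimension. For equal means this is due to Devroye, Mehrabian and Reddad (2018). The general case follows by a one-dimensional projection and the triangle inequality. By B2 and the Paley--Zygmund inequality, the same holds for the joint laws of $w$ and a response in two normal linear regressions on $w$, with the Frobenius distance between the coefficients in place of $|\Delta\text{mean}|$.

By B1, some unit combination of the visits eliminates $\beta+b$ and has covariance $\Sigma$, and the stacked matrix $(Z(t_j))_j$ has a bounded left inverse. So the marker parameters are a bounded linear function of the regression coefficients and covariance of $y$ given $w$. In particular, their Fisher information from $(w,y)$ is at least $cI$.

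(b) For all $a_\alpha$, $a_\gamma$ and $t$,
\begin{equation}\label{vb}
\Var\{a_\gamma'w+a_\alpha'Z(t)E(b\mid w,y_1)\}\ge c(|a_\alpha|^2+|a_\gamma|^2).
\end{equation}
Indeed, the residual $y_1-E(y_1\mid w)$ contributes at least $c|Z(0)D_0Z(t)'a_\alpha|^2\ge c|a_\alpha|^2$, by B3. The coefficient of $w$ is $a_\gamma$ plus a vector of norm at most $C|a_\alpha|$.

(c) Let $\xi$ be $-\alpha_0'\{y_1-E(y_1\mid w)\}$ scaled to unit variance. For $r\ge1$, put $\omega=e^{r\xi-r^2/2}$ and $E^r(\cdot)=E(\omega\,\cdot)$. The weight $\omega$ is a function of $O$. The tilt leaves the law of $(w,T^c)$ unchanged and translates $(b,y)$ by $r$ times a vector of bounded norm. By B3, it lowers $\eta(t)$ by at least $cr$ for every $t$. So $H(t)=\int_0^te^\eta d\Lambda_0$ has tilted $L^j$ norms at most $C_je^{-cr}$. Below, only constants written $C(r)$ depend on $r$.

\medskip\noindent\emph{Step 3: A3.} Fix $h=(a,k)$ and let $Y=\|E(\chi_h\mid O)\|_2$. Let $N_1$ be the norm of the marker part of $a$, and let $N_2=|a_\alpha|+|a_\gamma|+|k|$. Put
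\[
\chi_f=a'\nabla\log f_{\theta_0},\qquad\chi_\eta(t)=a_\gamma'w+a_\alpha'Z(t)b+k(t),\qquad\dot H(t)=\int_0^t\chi_\eta e^\eta d\Lambda_0 .
\]
The tilted $L^j$ norms of $\chi_f$ and $\dot H(t)$ are at most $C_jr^2N_1$ and $C_jre^{-cr}N_2$, respectively. For any function $\phi$ of $O$, we have $|E^r(\phi\chi_h)|\le\|\omega\phi\|_2\,Y$.

First let $\chi_y=E(\chi_f\mid w,y)$ and $\phi=\chi_y1\{T=1\}/P(T^c=1\mid w)$. This is observed, and $\|\omega\phi\|_2\le C(r)N_1$. Also
\[
E^r(\phi\chi_h)=E^r\big[\chi_ye^{-H(1)}\{\chi_f-\dot H(1)\}\big]=E^r\chi_y^2+O\{r^4e^{-cr}N_1(N_1+N_2)\}.
\]
Given $w$ and the Gaussian coordinates orthogonal to $\xi$, the function $\chi_y$ is quadratic in $\xi$. Translating a quadratic by $r$ changes its Gaussian $L^2$ norm by a factor of at most $Cr^2$. By (a), $E^r\chi_y^2\ge cr^{-4}E\chi_y^2\ge cr^{-4}N_1^2$. Therefore
\begin{equation}\label{n1}
N_1\le C(r)Y+Cr^8e^{-cr}(N_1+N_2).
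\end{equation}

Next put $e_t=E(e^{\eta(t)}\mid w,y_1)$ and $g(t)=E\{\chi_\eta(t)e^{\eta(t)}\mid w,y_1\}/e_t$. Explicitly,
\[
g(t)=a_\gamma'w+a_\alpha'Z(t)E(b\mid w,y_1)+a_\alpha'\Cov\{Z(t)b\mid w,y_1\}\alpha_0+k(t).
\]
Let $\phi$ be $\delta$ times the value at $t=T$ of $g(t)/\{e_tP(T^c\ge t\mid w)\}$. Then $\|\omega\phi\|_2\le C(r)N_2$, and
\begin{align*}
E^r(\phi\chi_h)&=\int E^r\Big[g(t)\frac{e^{\eta(t)-H(t)}}{e_t}\{\chi_f+\chi_\eta(t)-\dot H(t)\}\Big]d\Lambda_0(t)\\
&=\int E^rg(t)^2\,d\Lambda_0(t)+O\{r^3N_2(N_1+e^{-cr}N_2)\}.
\end{align*}
The tilted variance of $g(t)$ is bounded below by \eqref{vb}, and its tilted mean is $k(t)+O(r|a_\alpha|)$. So the last integral is at least $cr^{-2}N_2^2$, and
\[
N_2\le C(r)Y+Cr^5(N_1+e^{-cr}N_2).
\]
With \eqref{n1}, this gives $N_1+N_2\le C(r)Y+Cr^{13}e^{-cr}(N_1+N_2)$. Choosing a large constant $r$ proves A3.

\medskip\noindent\emph{Step 4: A4.} Take any sequence of models satisfying B1--B3, and parameters $\theta\in\Theta^+$ and $\epsilon\le\lambda\le1/\epsilon$, along which the total variation distance in A4 tends to zero. It suffices to show that $|\theta-\theta_0|\to0$.

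The pair $(w,y_1)$ is always observed. By (a), the differences between the two sets of regression parameters of $y_1$ tend to zero. Fix a large $r$. Then $E_{f_\theta}(\omega\mid w)$ and its reciprocal tend to one in every $L^j$. Tilt the alternative law by $\omega/E_{f_\theta}(\omega\mid w)$. The weights have bounded second moments, so the distance between the two tilted laws of $O$ also tends to zero.

Under either tilted law, the mean of $1\{T=1\}/P(T^c=1\mid w)$ is the probability that $T^*>1$. By (c), this probability is at least $1-Ce^{-cr}-o(1)$ under both. Weighting the survivors in this way thus recovers the tilted law of $(w,y)$ up to mass $Ce^{-cr}+o(1)$. So the two tilted laws of $(w,y)$ differ by at most $Ce^{-cr}+o(1)$.

Tilting changes only the intercept of $y$, by $r\Cov(y,\xi\mid w)$. By (a), the marker parameters differ by at most $Cre^{-cr}+o(1)$. Since $r$ is arbitrary, their difference tends to zero. They do not enter $\eta_\theta$, so we may replace them by their true values at a cost of $o(1)$ in total variation.

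Let $H_\theta(t)=\int_0^te^{\eta_\theta}d\Lambda$. Under the tilt, $\eta_\theta$ is a deterministic function $\bar\eta$ plus a process whose supremum norm has bounded exponential moments. We have shown that $E^r(1-e^{-H_\theta(1)})\le Ce^{-cr}+o(1)$. This forces $\int e^{\bar\eta}d\Lambda\le Ce^{-cr}+o(1)$, and hence the same bound for the tilted $L^2$ norm of $H_\theta(1)$.

Given $(w,y_1)$, the density of an observed event at $t$ is
\[
P(T^c\ge t\mid w)\,\lambda(t)\,E(e^{\eta_\theta(t)}\mid w,y_1)\cdot
\frac{E(e^{\eta_\theta(t)-H_\theta(t)}\mid w,y_1)}{E(e^{\eta_\theta(t)}\mid w,y_1)}.
\]
By the inequalities of Jensen and Cauchy--Schwarz, the absolute logarithm of the last ratio has tilted mean at most $Ce^{-cr}+o(1)$. The same is true at $\vt_0$.

For fixed $r$, the true density is bounded away from zero in probability under the product of $dt$ and the tilted law. So the log ratio of the two densities tends to zero in that probability. It follows that, for a deterministic function $c_*(t)$,
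\[
(\gamma-\gamma_0)'w+(\alpha-\alpha_0)'Z(t)E(b\mid w,y_1)+c_*(t)
\]
is the sum of an $o_p(1)$ term and a term of $L^1$ norm at most $Ce^{-cr}+o(1)$. By \eqref{vb} and the Paley--Zygmund inequality, for each $t$ its absolute value is at least $c(|\alpha-\alpha_0|+|\gamma-\gamma_0|)$ with tilted probability at least $c$. Hence
\[
|\alpha-\alpha_0|+|\gamma-\gamma_0|\le Ce^{-cr}+o(1).
\]
Letting $r\to\infty$ proves A4. The last assertion of the theorem follows from Theorem 2, because $d\le C\{K^2+K\dim(w^\circ)+p\}$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y. and Wellner, J.~A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

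Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Dupuy, J.-F., Grama, I. and Mesbah, M. (2006). Asymptotic theory for the Cox model with missing time-dependent covariate. \emph{Ann. Statist.} \textbf{34}.

Faucett, C.~L. and Thomas, D.~C. (1996). Simultaneously modelling censored survival data and repeatedly measured covariates: a Gibbs sampling approach. \emph{Stat. Med.} \textbf{15}.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} \textbf{73}.

Hickey, G.~L., Philipson, P., Jorgensen, A. and Kolamunnage-Dona, R. (2018). joineRML: a joint model and software package for time-to-event and multivariate longitudinal outcomes. \emph{BMC Med. Res. Methodol.} \textbf{18}.

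Hsieh, F., Tseng, Y.-K. and Wang, J.-L. (2006). Joint modeling of survival and longitudinal data: likelihood approach revisited. \emph{Biometrics} \textbf{62}.

Johansen, S. (1983). An extension of Cox's regression model. \emph{Int. Stat. Rev.} \textbf{51}.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} \textbf{1}.

Li, S., Ouyang, E., Mejia-Sanchez, A.~I., Cui, X. and Li, G. (2026). FastJM: an R package for efficient implementation of semiparametric joint models for longitudinal and survival data. arXiv:2608.14127.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M.~J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv preprint.

Mohammad, K.~A., Hirose, Y., Surya, B. and Yao, Y. (2021). Efficient estimation for the joint model of survival and longitudinal data. arXiv preprint.

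Oodally, A., Duchateau, L. and Kuhn, E. (2019). Convergent stochastic algorithm for parameter estimation in frailty models using integrated partial likelihood. arXiv:1909.07056.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} \textbf{16}.

Ripatti, S. and Palmgren, J. (2000). Estimation of multivariate frailty models using penalized partial likelihood. \emph{Biometrics} \textbf{56}.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} \textbf{2}.

Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} \textbf{164}.

Sznitman, A.-S. (1991). Topics in propagation of chaos. \emph{Lecture Notes in Math.} \textbf{1464}. Springer.

Wulfsohn, M.~S. and Tsiatis, A.~A. (1997). A joint model for survival and longitudinal data measured with error. \emph{Biometrics} \textbf{53}.

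Xu, C., Baines, P.~D. and Wang, J.-L. (2014). Standard error estimation using the EM algorithm for the joint modeling of survival and longitudinal data. \emph{Biostatistics} \textbf{15}.

Zeng, D. and Cai, J. (2005). Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. \emph{Ann. Statist.} \textbf{33}.

Zeng, D. and Lin, D.~Y. (2010). A general asymptotic theory for maximum likelihood estimation in semiparametric regression models with censored data. \emph{Statist. Sinica} \textbf{20}.

}
\end{document}
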